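# CONVERGENCE OF COLUMN GENERATION WHEN PRICING SEEKS ONLY IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Column generation is studied when any column of reduced cost at least $\varepsilon$ may enter. The number $m\ge2$ of constraints is fixed, data and multipliers are bounded, and all columns are retained. The worst-case number of iterations has order $\varepsilon^{-(m+1)/2}$. The number of iterations that raise the objective by at least $\eta$ is at most $\varepsilon^{-m/3-O(\log m)}$ times a polynomial in $\log(1/\varepsilon\eta)$. The coefficient $1/3$ is best possible, already when $\eta$ is a power of $\varepsilon$. We also determine which nonincreasing sequences of relative pricing accuracies, none exceeding $1/4$, guarantee convergence.

Keywords: Column generation, Partial pricing, Cutting planes, Semi-infinite programming, Degeneracy.

## INTRODUCTION

Our subject is column generation without maximization of the Lagrangian. Greenberg (4), building on Zangwill (13) and on Nemhauser and Widhelm (11), proved convergence for semi-infinite programs with equality constraints. He remarked that exact pricing always yields a cut supporting the dual function, whereas a search that settles for an improving column may yield redundant cuts. Such searches are common in practice. We ask how long they can take.

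Fix the number $m\ge2$ of constraints. Suppose that data and multipliers are bounded, that no column is dropped, and that every entering column has reduced cost at least $\varepsilon$. We prove the following.

* The worst-case number of iterations has order $\varepsilon^{-(m+1)/2}$.
* The number of iterations gaining at least $\eta$ is at most $\varepsilon^{-\alpha}$ times a polynomial in $\log(1/\varepsilon\eta)$, where
$$\alpha=\min\left\{\frac{m+6+\ln(m+1)}{3},\ \ \frac{m+1}{2}\left[1-\Big(\frac{m-1}{m+1}\Big)^{m+1}\right]\right\}.$$
* There are runs with at least a constant times $\varepsilon^{-(m+2)/3}$ iterations, each gaining at least a fixed power of $\varepsilon$, whichever optimal multipliers are used.

The last two statements are the main result. Once stalling is discounted, the exponent grows like $m/3$ instead of $m/2$. A difference of $O(\log m)$ remains between the upper and lower exponents, and we have not removed the logarithmic dependence on $\eta$.

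The usual packing argument for Kelley's method (6), given for example by Lan (9), yields $O(\varepsilon^{-(m+1)})$ in this setting. Nemirovski's example (5, Chapter XV) makes exact pricing slow by exploiting ties, and our first example is a layered version of it. Kitahara and Mizuno (7) bound the nondegenerate pivots of any simplex rule, but their bound is inversely proportional to the smallest positive basic variable. Oustry and Cerulli (12) obtain rates for inexact separation with a strongly convex objective. The lower bounds of Klein and Young (8) concern large $m$ with an exact oracle. We know of no earlier work identifying the coefficient $1/3$.

The final section treats rational data under lexicographic perturbation, where the smaller bound applies to all iterations. It also shows how quickly the quality of pricing may deteriorate before convergence is lost.

## PROGRAM DESCRIPTION

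We use the model of (4). The set $S$ of policies is compact, $f:S\to R$ and $g:S\to R^m$ are continuous, and $\rho$ lists $m$ relations, each of them $\le$, $=$ or $\ge$. A mixed strategy $w$ is a finitely supported probability distribution on $S$. The program is

$$\text{Maximize } E_w(f):\quad E_w(g)\ \rho\ 0,$$

and its value is $z^*$. Let $Y$ be the cone of multipliers with the signs required by $\rho$, and put $L^*(y)=\max_x\{f(x)-y\cdot g(x)\}$.

The *cut* of a policy $x$ is the affine function

$$a(y,z)=f(x)-y\cdot g(x)-z.$$

We start from finitely many policies admitting a feasible mixture. At iteration $k$ the master program is solved over the policies at hand. Its dual solution $\xi_k=(y^k,z_k)$ is any minimizer of $z$ subject to $y\in Y$ and to nonpositivity of their cuts. A policy then enters whose cut $a_k$ has positive *reduced cost* $r_k=a_k(\xi_k)$. The *gain* of the iteration is $z_{k+1}-z_k\ge0$. An *$\varepsilon$-run* is a run with $r_k\ge\varepsilon$ throughout.

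Our standing assumptions are that $m\ge2$ and that $|f|$, $|g|$ and all $|y^k|$ are at most some $D\ge1$. Norms are Euclidean unless marked. By the argument of (4), such a $D$ exists when the initial policies include points satisfying the Extended Slater Condition. For equality constraints this asks for a positive and a negative multiple of each coordinate vector among the values of $g$. All our examples satisfy it.

Constants in $O(\cdot)$ depend only on $m$ and $D$. In proving upper bounds we multiply $f$ and $g$ by a common constant, so that $|f|\le1$, $|g|\le1$ and $|a_j(\xi_k)|\le1$ for all $j,k$. We write

$$d=m+1,\qquad n=m+2.$$

By appending a coordinate 1, we may regard iterates as vectors in $R^n$ and cuts as linear functionals.

Say that $a_k$ is *born* at time $k$. The initial cuts and the sign restrictions, also written as $a\le0$, are born at time 0. Linear programming duality and Carathéodory's theorem provide a set $B_k$ of at most $d$ constraints born before $k$, and weights $\lambda_k(a)>0$, such that

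$$z_k-z=\sum_{a\in B_k}\lambda_k(a)\,a(y,z)\quad\text{identically.}$$

Every constraint is nonpositive at all iterates after its birth. Consequently

$$\sum_{a\in B_k}\lambda_k(a)\,|a(\xi_i)|=z_i-z_k\qquad(i\ge k),\tag{A}$$

$$\sum_{\substack{a\in B_k\\ \text{born at or after }s}}\lambda_k(a)\,a(\xi_i)\ \ge\ z_k-z_i\qquad(s\le i\le k).\tag{B}$$

In the examples all constraints are equalities. A policy is specified by the affine function $\ell(y)=f-y\cdot g$, and $S$ is the closure of the set of coefficient vectors $(f,g)$.

## MAIN RESULTS

We begin by counting all iterations. The use of balls and caps follows the approximation arguments of Dudley (3) and of Bronshtein and Ivanov (2).

Take any subsequence of the iterates, and number it consecutively. Attach to its $j$th member a generated cut $f_j-y\cdot g_j-z$ that has value $r_j>0$ there and is nonpositive at all later members. Then

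$$g_j\cdot(y^k-y^j)+z_k-z_j\ge r_j\qquad(j<k).\tag{C}$$

If $|g_j|\le r_j/4D$, then $z$ rises by at least $r_j/2$ by the next member. These $r_j$ are at most 1 and have bounded sum.

Sort the other indices by the power of two $s\le1$ with $s/2<|g_j|\le s$. For each $s$, sort them further into $O(1/s)$ classes, in each of which $z_j$ lies in an interval $[\zeta-s,\zeta]$. Within a class, center at $y^j$ a ball of radius

$$R_j=4D+2(\zeta-z_j)/s.$$

Let $\nu_j=g_j/|g_j|$. For $j<k$ in the class, (C) gives

$$\nu_j\cdot y^k-R_k\ \ge\ \nu_j\cdot y^j-R_j+r_j/s.$$

Thus the $j$th ball has an open cap of height $r_j/s<4D$ that misses all later balls of its class. These caps are disjoint and lie in a bounded region. Each has volume at least a constant times $(r_j/s)^{(m+1)/2}$. The sum of $r_j^{(m+1)/2}$ over all classes with a given $s$ is therefore $O(s^{(m-1)/2})$. Summing over $s$ gives the

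**SUMMABILITY LEMMA:** *For any such subsequence and cuts, and in particular for the reduced costs of any run, $\sum_j r_j^{(m+1)/2}=O(1)$.*

To see that the exponent is right, let $1/4\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$ be a finite or infinite sequence of powers of two. Suppose $W\ge1$ satisfies

$$\sum_k\varepsilon_k^{(m+1)/2}\le W^{m-1}/2.\tag{D}$$

For each value $\varepsilon$ in the sequence, the grid $\sqrt\varepsilon\,Z^{m-1}\cap[0,W]^{m-1}$ has at least $(W/\sqrt\varepsilon)^{m-1}$ points. Assign grid points $p_k$ to the indices with $\varepsilon_k=\varepsilon$ by passing through this grid repeatedly. Call each pass, including an incomplete last one, a layer of thickness $\varepsilon$. By (D) the complete layers have total thickness at most $1/2$. The incomplete layers also have total thickness at most $1/2$.

Let $v_k$ be the total thickness of the layers preceding that of $k$. Writing $y=(u,v)$ with $v$ scalar, put

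$$y^k=(p_k,\ |p_k|^2+v_k),\qquad \ell_k(u,v)=\varepsilon_k+v_k+2p_k\cdot u-|p_k|^2-v.$$

Then

$$\ell_j(y^k)=\varepsilon_j+v_j-v_k-|p_j-p_k|^2.$$

This is nonpositive for $j<k$, equals $\varepsilon_k$ for $j=k$, and never exceeds 1.

Start with the policies $0$ and $\pm y_i-C$, where $C\ge\sup_k|y^k|$. Include in $S$ the constant policy 1, which never enters. Entering $\ell_1,\ell_2,\ldots$ at the multipliers $y^1,y^2,\ldots$ is a legitimate run, and it has

$$z_k=0,\qquad r_k=\varepsilon_k,\qquad L^*(y^k)=z^*=1.\tag{E}$$

Taking $W=1$ and all $\varepsilon_k$ equal, we obtain the

**ITERATION THEOREM:** *An $\varepsilon$-run has $O(\varepsilon^{-(m+1)/2})$ iterations. This order is attained as $\varepsilon\to0$, with $D$ depending only on $m$.*

We turn to the iterations that make progress. Fix $\varepsilon,\eta\in(0,1/2]$ and an $\varepsilon$-run. Let $T_0$ be the set of iterations gaining at least $\eta$, and put $\Lambda=\log_2(1/\varepsilon\eta)$. The values $z_k$ for $k\in T_0$ differ pairwise by at least $\eta$.

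We shall arrange $T_0$ in a tree and count its leaves in two ways. One count uses objective values and the other uses geometry. The first count multiplied by the square of the second will give the coefficient $1/3$.

*Chains.* We need a determinant-doubling argument, of the kind used for barycentric spanners (1). Suppose generated cuts $c_1,\ldots,c_q$ and iterates $\zeta_1,\ldots,\zeta_q$ satisfy

$$c_i(\zeta_i)\ge\varepsilon,\qquad |c_i(\zeta_j)|\le\varepsilon/2n\quad(j>i).\tag{F}$$

Let $V_i$ be the largest absolute determinant of $n$ vectors chosen from $\zeta_i,\ldots,\zeta_q$ and the coordinate vectors multiplied by $\varepsilon/2n$. On a basis attaining $V_{i+1}$ we have $|c_i|\le\varepsilon/2n$. Some coordinate of $\zeta_i$ in that basis therefore has absolute value at least 2, whence $V_i\ge2V_{i+1}$. Since $V_1=O(1)$ and $V_{q+1}=(\varepsilon/2n)^n$, we have the

**CHAIN LEMMA:** *Condition (F) implies $q=O(\Lambda)$.*

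*Anchors.* Call a subset of $T_0$ *anchored at $s$ with scale $\gamma$* if each of its members $k$ satisfies $k>s$,

$$\gamma/2<z_k-z_s\le\gamma,$$

and $\lambda_k(a)\le2n\gamma/\varepsilon$ for every $a\in B_k$ born at or after $s$.

We show that any nonempty $T\subset T_0$ splits into few singletons and anchored sets. Let $s=\min T$. Define the *order* of $T$ as the largest number, over $k\in T$, of members of $B_k$ born at or after $s$. The order is at most $d$. If it is zero, (B) shows that $T=\{s\}$.

Otherwise set $s$ aside, and sort the remaining members by the power of two $\gamma$ with $\gamma/2<z_k-z_s\le\gamma$. There are $O(\Lambda)$ classes. Within a class, call $a\in B_k$ *heavy for $k$* if it is born at or after $s$ and $\lambda_k(a)>2n\gamma/\varepsilon$. The members having no heavy cut form an anchored set.

Consider the other members of the class. Put $k_0=s$. As long as possible, let $k_i$ be the first member having a heavy cut $c_i$ born at a time $j_i\ge k_{i-1}$. For $i'>i$ we have $k_i\le j_{i'}<k_{i'}$, so (A) gives

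$$|c_i(\xi_{j_{i'}})|\le\gamma/\lambda_{k_i}(c_i)\le\varepsilon/2n.$$

Also $c_i(\xi_{j_i})\ge\varepsilon$. By the Chain Lemma there are $O(\Lambda)$ indices $k_i$.

Split the members under consideration by the intervals $[k_i,k_{i+1})$, $i\ge1$, the last interval being unbounded. Each member in the $i$th interval has a heavy cut born in $[s,k_i)$. Each resulting set therefore has smaller order than $T$. Over all classes there are $O(\Lambda^2)$ such sets. Induction on the order proves the

**ANCHORING LEMMA:** *Every $T\subset T_0$ can be partitioned into $O(\Lambda^{2d})$ sets, each of which is a singleton or is anchored at a member of $T$.*

*The tree.* The only *block* of level 0 is $T_0$. The *cuts of a block* $T$ are those born in $[\min T,\max T]$. The *depth* of $k$ in $T$ is the largest value at $\xi_k$ of a cut of $T$. It lies in $[\varepsilon,1]$.

Sort $T$ by the power of two $M$ with $M/2<\text{depth}\le M$, and apply the Anchoring Lemma to each class. Call the resulting sets the *parts* of $T$. Singleton parts are leaves. For any other part, with scale $\gamma$, put

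$$K=16n^2M/\varepsilon.$$

Divide that part by intervals of $z$ into at most $2K$ nonempty sets, on each of which $z$ varies by at most $\gamma/2K$. These are blocks of the next level.

*Flatness.* We next show that deep blocks lie close to subspaces of small dimension. Let $T$ be a block of level $l\ge1$, and let $k=\min T$. For $1\le i\le l$, let $p_i,\gamma_i,M_i,K_i$ be the anchor and the parameters of the part that contains $T$ in its ancestor of level $i-1$. Then

$$p_1<\cdots<p_l<k,\qquad \gamma_{i+1}\le\gamma_i/K_i.$$

Put $p_{l+1}=k$, and define

$$b_i=\sum_{\substack{a\in B_k\\ \text{born in }[p_i,p_{i+1})}}\lambda_k(a)\,a,\qquad E_{ij}=b_i(\xi_{p_j})/\gamma_j\qquad(1\le i,j\le l).$$

The matrix $E$ has three properties.

(i) For $i<j$ we have $E_{ij}\le0$, because the cuts in $b_i$ are born before $p_j$.

(ii) Every column sum exceeds $1/2$, by (B).

(iii) The positive entries below the diagonal sum to at most $1/8$ in each column.

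To verify (iii), note that at most $d$ cuts occur in $b_{j+1},\ldots,b_l$. By anchoring at $p_{j+1}$, each has weight at most $2n\gamma_{j+1}/\varepsilon$. Each is a cut of the ancestor of level $j-1$, in which $p_j$ has depth at most $M_j$. Their total positive contribution to column $j$ is thus at most $2ndM_j/(\varepsilon K_j)\le1/8$.

It follows that

$$E_{jj}-\sum_{i\ne j}|E_{ij}|=\sum_iE_{ij}-2\sum_{i\ne j}\max(E_{ij},0)\ge\tfrac14 .$$

Hence $\|E\tau\|_1\ge\|\tau\|_1/4$ for every vector $\tau$. In particular $E$ is nonsingular. No $b_i$ vanishes, and so $l\le d$.

For $k'\in T$ we may now write, in $R^n$,

$$\xi_{k'}=\zeta+\sum_{i=1}^l\tau_i\,\xi_{p_i},\qquad b_1(\zeta)=\cdots=b_l(\zeta)=0.$$

By (A),

$$\sum_i\gamma_i|\tau_i|\le4\sum_i|b_i(\xi_{k'})|\le4(z_{k'}-z_k)\le2\gamma_l/K_l.$$

Therefore $\sum_{i\le j}|\tau_i|\le2/(K_jK_{j+1}\cdots K_l)$. Deleting the terms with $i\le j$ changes the value of any generated cut by at most this amount. What remains lies in a subspace of dimension $n-j$ that does not depend on $k'$.

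Define $\kappa_i\in[0,1]$ by $M_i/\varepsilon=\varepsilon^{-\kappa_i}$. We have obtained the

**FLATNESS LEMMA:** *Every block has level at most $d$. If a block has level $l$ and $\kappa_j+\cdots+\kappa_l\ge1$, its iterates can be moved into one subspace of dimension $n-j$ while changing the value of each generated cut by at most $\varepsilon/8n^2$.*

*Clusters.* The geometric count rests on a fact about matrices. Its proof uses Minty's device (10) of describing a pair of vectors by their sum.

Let $H$ be a square matrix with $|H_{jk}|\le M$ and $H_{kk}\ge h>0$. Suppose it differs entrywise by at most $h/10$ from a matrix $H'$ of rank $q\le n$. Among the columns of $H'$ choose a basis of the column space having greatest volume. By Cramer's rule, all columns have coordinates in $[-1,1]$ in this basis. After rescaling, we get

$$H'_{jk}=u_j\cdot v_k,\qquad u_j,v_k\in R^q,\qquad |u_j|,|v_k|=O(\sqrt M).$$

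Choose $o_k$ in a grid of spacing $\sqrt{h/q}$ so that $|u_k+v_k-o_k|^2\le h/2$. Label $k$ by $o_k$ and by the integer part of $2|o_k-v_k|^2/h$. There are $O((M/h)^{1+q/2})$ labels. If $j$ and $k$ share a label, with grid point $o$, then

$$2u_j\cdot(v_k-v_j)=|o-u_j-v_k|^2-|o-u_j-v_j|^2+|o-v_j|^2-|o-v_k|^2\ge-h.$$

Thus $H_{jk}\ge H_{jj}-h/2-h/5>0$. This is the

**CLUSTERING LEMMA:** *The indices of such a matrix can be partitioned into $O((M/h)^{1+q/2})$ sets, on each of which all entries $H_{jk}$ are positive.*

*The first count.* Label each part of a block by its $M$ and by its position in the partition of its class. Every $k\in T_0$ is a singleton part of a block of some level $t\le d$. Its *type* is the list of labels of the $t+1$ parts containing it. There are $O(\Lambda^{(2d+1)(d+1)})$ types.

Let $I$ consist of the iterations of one type. They share $t$ and the numbers $M_1\ge\cdots\ge M_{t+1}$. Within any block, $I$ meets only one part. Hence the blocks of a given level that meet $I$ occupy disjoint intervals of time. Let $N_l$ be their number at level $l$. Then $N_0=1$, $N_l\le2K_lN_{l-1}$ and $N_t=|I|$. Therefore

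$$|I|=O\big(\varepsilon^{-(\kappa_1+\cdots+\kappa_t)}\big).\tag{G}$$

*The second count.* For $k\in I$ and $0\le l\le t$, choose a cut $e_{k,l}$ of the level $l$ block of $k$ such that $e_{k,l}(\xi_k)>M_{l+1}/2$. Put

$$\bar e_{k,l}=e_{k,l}+e_{k,l+1}+\cdots+e_{k,t}.$$

Every term is a cut of that level $l$ block, and $\bar e_{k,l}(\xi_k)>M_{l+1}/2$.

Call $J\subset I$ an *$l$-cluster* if $\bar e_{j,l}(\xi_k)>0$ for all $j,k\in J$. An $l$-cluster lies in a single block of level $l$, because cuts of an earlier block are nonpositive throughout a later one. In particular, $t$-clusters are singletons. For $j,k$ in an $l$-cluster, the terms of $\bar e_{j,l}(\xi_k)$ are at most $M_{l+1}$ and have positive sum. Each term therefore has absolute value at most $dM_{l+1}$.

Put $M_0=1$ and $\kappa_0=1$. Let $q_l$ be the largest $j\in\{1,\ldots,l-1\}$ with $\kappa_j+\cdots+\kappa_{l-1}\ge1$, and let $q_l=0$ if there is none.

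For $1\le l\le t$, consider the matrix $\bar e_{j,l}(\xi_k)$ on an $(l-1)$-cluster. Its entries are $O(M_l)$, and its diagonal exceeds $M_{l+1}/2\ge\varepsilon/2$. By the Flatness Lemma it is within $d\varepsilon/8n^2\le\varepsilon/20$ of a matrix of rank at most $n-q_l$. The Clustering Lemma thus divides the cluster into

$$O\big((M_l/M_{l+1})^{1+(n-q_l)/2}\big)$$

$l$-clusters. With $l=0$ the same estimate divides $I$ into 0-clusters, since that matrix has rank at most $n$. Multiplying over the levels and squaring gives

$$|I|^2=O(\varepsilon^{-\sigma}),\qquad \sigma=\sum_{l=0}^t(\kappa_l-\kappa_{l+1})(n+2-q_l).\tag{H}$$

*Combining the counts.* Replacing $\kappa_{t+1}$ by zero can only increase $\sigma$. Having done so, we may write $\kappa_1+\cdots+\kappa_t=\sum_l l(\kappa_l-\kappa_{l+1})$. The product of (G) and (H) bounds $|I|^3$ by a power of $1/\varepsilon$ with exponent

$$n+2+\sum_{l=1}^t(\kappa_l-\kappa_{l+1})(l-q_l).$$

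By the definition of $q_l$, the $l-1-q_l$ numbers $\kappa_{q_l+1},\ldots,\kappa_{l-1}$ have sum less than 1. Each is at least $\kappa_l$. Hence $l-q_l\le1+\min(d,1/\kappa_l)$, and the exponent is at most

$$n+2+\int_0^1\big[1+\min(d,1/\kappa)\big]\,\mathrm d\kappa=n+4+\ln d=m+6+\ln(m+1).$$

This gives the first expression in $\alpha$.

For the second, choose one $k\in I$ from each level $l$ block meeting $I$, and attach to it the cut $e_{k,l}$. The Summability Lemma gives $M_{l+1}=O(N_l^{-2/(m+1)})$. Consequently

$$N_{l+1}=O\big(N_l^{(m-1)/(m+1)}/\varepsilon\big).$$

Starting from $N_0=1$ and applying this at most $m+1$ times gives the second expression in $\alpha$. Summation over the types completes the proof of the

**PROGRESS THEOREM:** *For $\varepsilon,\eta\in(0,1/2]$, the number of iterations of an $\varepsilon$-run that gain at least $\eta$ is*

$$O\Big(\varepsilon^{-\alpha}\,[\log(1/\varepsilon\eta)]^{(2m+3)(m+2)}\Big).$$

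It remains to construct long runs in which every iteration gains. The idea is that one almost horizontal cut can steer the multiplier to a fresh cap of a paraboloid. An entire run of one dimension less then takes place in that cap.

A *staircase* in $R^m$ with parameters $(\varepsilon,R,\eta)$ consists of affine functions $\ell_1,\ldots,\ell_N$ and points $(x_k,\zeta_k)\in R^m\times R$. They must satisfy

$$|\ell_k(0)|\le2,\qquad|\nabla\ell_k|\le2,\qquad|x_k|\le1,\qquad0\le\zeta_k\le1,$$

together with two conditions.

(S1) $\ell_j(x_k)\le\zeta_k$ whenever $j<k$.

(S2) If $|y|\le R$, $z\le\zeta_k+\eta$, and $\ell_j(y)\le z+\eta$ for all $j<k$, then $\ell_k(y)\ge z+\varepsilon$.

We claim that for each $m\ge1$, each sufficiently small power of two $\varepsilon$, and each $R\ge2$, there is a staircase with

$$N\ge c\,\varepsilon^{-(m+2)/3},\qquad(\varepsilon/R)^C\le\eta\le1,$$

where $c,C>0$ depend only on $m$. For $m=1$, take the constants $\ell_k=2k\varepsilon$ for $k\le1/2\varepsilon$, with $x_k=0$, $\zeta_k=2(k-1)\varepsilon$ and $\eta=\varepsilon$.

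Let $m\ge2$, and write $y=(u,v)$ with $v$ scalar. Choose a power of four $h$, of order $\varepsilon^{2/(m+1)}$, small enough that

$$\Gamma=\{p\in5\sqrt h\,Z^{m-1}:|p|\le1/4\}$$

has at least $2h/\varepsilon$ points. This is possible because $|\Gamma|$ has order $h^{-(m-1)/2}$. For small $\varepsilon$ we have $\varepsilon\le h\le1/16$. For $p\in\Gamma$ introduce the coordinates

$$U_p(y)=(u-p)/\sqrt h,\qquad V_p(y)=(v-2p\cdot u+|p|^2)/h.$$

On $|y|\le R$, both have norm at most $R'=2R/h$.

By induction take a staircase $(\ell'_k,x'_k,\zeta'_k)$ in $R^{m-1}$ with parameters $(2\varepsilon/h,R',\eta')$. Let $\mu$ be the largest power of two not exceeding $\varepsilon h\eta'/8R'$, and put $\eta=\mu\eta'/2$.

The new staircase has rounds $i=1,\ldots,\lfloor1/6\varepsilon\rfloor$, whose centers $p$ run cyclically through $\Gamma$. Round $i$ opens with the function and point

$$\phi_i=3i\varepsilon+\mu V_p,\qquad\big((0,1),\ 3i\varepsilon-2\varepsilon\big).$$

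It continues, for each $k$ in order, with the *inner* function and point

$$\phi_i+h\,[\ell'_k(U_p)-V_p],\qquad(x,\ 3i\varepsilon+\mu\zeta'_k),$$

where $x$ is determined by $U_p(x)=x'_k$ and $V_p(x)=\zeta'_k$.

The size conditions hold. Inner points have $|u|,|v|\le1/2$. The function $hV_p$ has gradient of norm at most $\sqrt5/2$ and value at most $1/16$ at the origin. For $h\ell'_k(U_p)$ the corresponding absolute bounds are $1/2$ and $1/4$. Finally, $0<\mu\le h$.

We check (S1). Within a round it follows from the old (S1). Every point of round $i$ has height at least $3i'\varepsilon+\varepsilon$ for $i'<i$, and $\mu|V_p|\le\varepsilon/8$ there. So the only earlier functions to examine are inner functions whose bracket is positive at the point.

At $y=(0,1)$, every bracket is at most

$$2+2|p|/\sqrt h-(1+|p|^2)/h\le3-1/h<0.$$

At an inner point of a round with center $p^*$, put $\Delta=(p^*-p)/\sqrt h$. Then

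$$U_p=x'_k+\Delta,\qquad V_p=\zeta'_k+|\Delta|^2+2\Delta\cdot x'_k.$$

A bracket with center $p$ is therefore at most $4+4|\Delta|-|\Delta|^2$. If $p\ne p^*$, then $|\Delta|\ge5$ and this is negative. If $p=p^*$, the two rounds are at least $|\Gamma|$ apart. Their base heights differ by at least $6h$, which exceeds $4h+\varepsilon/8$. This proves (S1).

We check (S2). For an opening function, its hypotheses give $\phi_i(y)-z\ge2\varepsilon-\varepsilon/8-\eta\ge\varepsilon$. For the $k$th inner function of round $i$, they give

$$\phi_i(y)\le z+\eta\le3i\varepsilon+\mu\zeta'_k+2\eta.$$

Hence $V_p(y)\le\zeta'_k+\eta'$, and

$$z+\eta-\phi_i(y)\le\mu(1+R')+2\eta\le2\mu R'\le\min(\varepsilon,h\eta').$$

The hypotheses on the earlier inner functions now give $\ell'_j(U_p(y))\le V_p(y)+\eta'$ for $j<k$. By the old (S2), the $k$th bracket is at least $2\varepsilon/h$. The $k$th inner function therefore exceeds $z$ by at least $2\varepsilon-\varepsilon$. This proves (S2).

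The length of the new staircase is at least a constant times

$$\varepsilon^{-1}(h/\varepsilon)^{(m+1)/3},$$

which has order $\varepsilon^{-1-(m-1)/3}=\varepsilon^{-(m+2)/3}$. The new $\eta$ is at least a fixed power of $\varepsilon/R$, so the induction is complete. It also shows that all coefficients are binary fractions with $O(\log(R/\varepsilon))$ digits.

To obtain a run, take $R=3m$ and start with the policies $\pm y_i-1$. Include the constant policy 2 in $S$, and enter $\ell_1,\ldots,\ell_N$ in order. By (S1), the point $(x_k,\zeta_k)$ is feasible for the $k$th dual. Thus $z_k\le\zeta_k\le1$ and $\|y^k\|_\infty\le2$. Condition (S2) gives $r_k\ge\varepsilon$.

Suppose $z_{k+1}\le\zeta_k+\eta$. Then $\|y^{k+1}\|_\infty\le3$, and (S2) would make $\xi_{k+1}$ violate the cut just added. Hence the gain exceeds $\eta$, and we have the

**SLOW PROGRESS THEOREM:** *For each $m\ge2$ there are $c,C,D>0$ with the following property. For every sufficiently small $\varepsilon$, some finite program with $m$ equality constraints has a prescribed sequence of at least $c\,\varepsilon^{-(m+2)/3}$ entering columns. Whichever optimal multipliers are selected, each column has reduced cost at least $\varepsilon$, gains at least $\varepsilon^C$, and enters while $z_k\le z^*-1$. Data and multipliers are bounded by $D$, and each coefficient has $O(\log(1/\varepsilon))$ binary digits.*

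## STABILITY

We first consider the classical remedy for degeneracy. Suppose the initial policies satisfy the Extended Slater Condition, and let $\xi_k$ minimize $(z,y_1,\ldots,y_m)$ lexicographically. Suppose also that every coefficient of an initial or entering column is rational, with at most $b$ binary digits in its numerator and denominator.

Then $\xi_k$ is a vertex of the dual polyhedron. By Cramer's rule, every edge leaving it has an integer direction with entries of size $2^{O(b)}$. These directions are lexicographically positive. For one sufficiently small power of two $\tau=2^{-O(b)}$, each $\xi_k$ is therefore the unique minimizer of

$$z+\tau y_1+\cdots+\tau^my_m.$$

The values of this function at the iterates are strictly increasing rationals with denominators $2^{O(b)}$. Every iteration raises it by at least $2^{-O(b)}$.

Relations (A) and (B), and the construction of the tree, remain valid with this function as objective. The Summability Lemma still applies, because $z_k$ is nondecreasing. We obtain the

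**PERTURBATION THEOREM:** *Under these assumptions, the total number of iterations in an $\varepsilon$-run, $\varepsilon\le1/2$, is*

$$O\Big(\varepsilon^{-\alpha}\,[b+\log(1/\varepsilon)]^{(2m+3)(m+2)}\Big).$$

The Slow Progress Theorem applies to this rule as well, so the coefficient $1/3$ is again exact.

Next let the quality of pricing deteriorate. The best available reduced cost is

$$\delta_k=L^*(y^k)-z_k\ge z^*-z_k.$$

Say that pricing has *accuracy* $\theta_k$ if $r_k\ge\theta_k\delta_k$. When $\sum\theta_k^{(m+1)/2}=\infty$, the Summability Lemma forces $\liminf\delta_k=0$ in every infinite run.

Conversely, suppose the series converges and $1/4\ge\theta_1\ge\theta_2\ge\cdots$. Round each $\theta_k$ up to a power of two $\varepsilon_k$, and choose $W$ to satisfy (D). The run (E) then has the required accuracy and never improves. This proves the

**CONVERGENCE THEOREM:** *Let $m\ge2$, and let $\theta_k\in(0,1/4]$ be nonincreasing. Pricing with accuracy $\theta_k$ guarantees $z_k\to z^*$, for every program and every infinite run with bounded multipliers, if and only if*

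$$\sum_k\theta_k^{(m+1)/2}=\infty.$$

*In that case $\min_{j\le k}L^*(y^j)\to z^*$ as well.*

For $\theta_k=k^{-\beta}$, the critical value of $\beta$ is thus $2/(m+1)$. We finish by showing that it is asymptotic to $3/m$ when stalling is excluded. Call an infinite run *steady* if, for some $C$, its gains are at least $k^{-C}$ for all large $k$.

Suppose a steady run has accuracy $k^{-\beta}$ for large $k$ and fails to converge to $z^*$. Then $\delta_k\ge c>0$. Treat finitely many early columns as initial, and apply the Progress Theorem up to iteration $N$, with $\varepsilon=cN^{-\beta}$ and $\eta=N^{-C}$. It bounds $N$ by $N^{\alpha\beta}$ times a polynomial in $\log N$. This is impossible for large $N$ if $\beta<1/\alpha$.

For the other direction, concatenate the staircases with $\varepsilon=2^{-i}$ and $R=3m$, for all $i$ from a large $i_0$ onward. In the $i$th staircase, replace $\ell$ and $\zeta$ by $s_i+\omega_i\ell$ and $s_i+\omega_i\zeta$, where

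$$\omega_i=1/8i^2,\qquad s_{i_0}=0,\qquad s_{i+1}=s_i+4\omega_i<1.$$

Since $\ell\le4$ on the unit ball, (S1) persists across staircases. Condition (S2) persists with $\varepsilon$ and $\eta$ multiplied by $\omega_i$. With the same initial policies and the same unused policy as before, we have $z_k\le1$ and $z^*\ge2$.

An iteration $k$ in staircase $i>i_0$ satisfies $k\ge c\,2^{(i-1)(m+2)/3}$. It has $r_k\ge\omega_i2^{-i}$ and gain at least $2^{-O(i)}$, while $\delta_k$ is bounded. The run is therefore steady, and it eventually has accuracy $k^{-\beta}$ for every $\beta>3/(m+2)$. We conclude with the

**STEADY CONVERGENCE THEOREM:** *Let $m\ge2$. A steady run with bounded multipliers, and with pricing accuracy $k^{-\beta}$ for all large $k$, satisfies $z_k\to z^*$ if $\beta<1/\alpha$. For every $\beta>3/(m+2)$, some such run fails to do so.*

## REFERENCES

1. B. Awerbuch and R. Kleinberg, "Online Linear Optimization and Adaptive Routing," J. Comput. System Sci. 74, 97-114 (2008).

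2. E. M. Bronshtein and L. D. Ivanov, "The Approximation of Convex Sets by Polyhedra," Siberian Math. J. 16, 852-853 (1975).

3. R. M. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," J. Approx. Theory 10, 227-236 (1974).

4. H. J. Greenberg, "Convergence of Column Generation for Semi-Infinite Programs in the Presence of Equality Constraints," Technical Report CS 75002-R, Virginia Polytechnic Institute and State University, 1975.

5. J.-B. Hiriart-Urruty and C. Lemaréchal, Convex Analysis and Minimization Algorithms II, Springer, Berlin, 1993.

6. J. E. Kelley, "The Cutting-Plane Method for Solving Convex Programs," J. SIAM 8, 703-712 (1960).

7. T. Kitahara and S. Mizuno, "An Upper Bound for the Number of Different Solutions Generated by the Primal Simplex Method with Any Selection Rule of Entering Variables," Asia-Pacific J. Oper. Res. 30 (2013).

8. P. Klein and N. E. Young, "On the Number of Iterations for Dantzig-Wolfe Optimization and Packing-Covering Approximation Algorithms," arXiv:cs/0205046.

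9. G. Lan, "Complexity of Stochastic Dual Dynamic Programming," arXiv:1912.07702.

10. G. J. Minty, "Monotone (Nonlinear) Operators in Hilbert Space," Duke Math. J. 29, 341-346 (1962).

11. G. L. Nemhauser and W. B. Widhelm, "A Modified Linear Program for Columnar Methods in Mathematical Programming," Opns. Res. 19, 1051-1060 (1971).

12. A. Oustry and M. Cerulli, "Convex Semi-Infinite Programming Algorithms with Inexact Separation Oracles," arXiv:2307.14181.

13. W. I. Zangwill, Nonlinear Programming: A Unified Approach, Prentice-Hall, Englewood Cliffs, New Jersey, 1969.
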